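# A Conservation Law for Data Valuation: The Exact Domination Numbers of Continuous Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Data valuation methods select training data by scoring each of $n$ points and keeping the top $k$. Wang, Zeng, Jin and Jia proposed to judge such a method by its *domination number* $d(n,k)$, the number of size-$k$ subsets that its choice is guaranteed to match or beat. They showed that this number is 1 for the Shapley value. We ask how large it can be for *any* score that depends continuously on the utility function, and we give an exact answer. Guarantees $d(n,k)\ge d_k$ can hold simultaneously if and only if $\sum_{k=1}^{n-1}(d_k-1)\le n-1$. The impossibility needs neither linearity nor symmetry, holds for monotone submodular utilities, and extends to learned utility models. The matching algorithm is based on parking functions and uses $O(n^3)$ utility evaluations. Without continuity, the best ranking guarantees a $\Theta(1/n)$ fraction of all $\binom nk$ subsets at every budget. Ranking therefore costs a factor of order $n$, while continuity costs an exponential factor at the middle budgets.

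## 1 Introduction

A standard way to select training data is to compute a value for each point and keep the most valuable ones. Popular values include the Shapley value [2, 3] and the least core [4]. Their appeal is that one list of scores serves every selection budget.

Wang et al. [1] studied the worst case of this practice using domination analysis [5]. They proved that no ranking is optimal at all budgets, and that the Shapley ranking can select the worst subset of a given size. Later work traced such failures to the linearity of the scores [6, 7, 8] or to their symmetry [9], and nonlinear values have been designed in response [8]. These results do not say how good a better-designed score could be.

In this paper, we answer that question under one assumption, that the scores are continuous in the utility function. The Shapley value, the least core, the nucleolus and the nonlinear values of [8] all satisfy it. We prove that a continuous score has a total of $n-1$ guaranteed wins to distribute over its $n-1$ nontrivial budgets, and that every distribution can be realized. At one extreme, it can guarantee domination number $n$ at one budget and nothing at the others. At the other, it can avoid the unique worst subset at every budget, and guarantee nothing more. The same law holds for any method that continuously compresses the utility into $p$ numbers, with $p$ in place of $n-1$. Finally, we determine the best guarantee of discontinuous rankings up to a constant factor.

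## 2 Related Work

Table 1 compares our result with earlier limits on score-based selection.

| Work | Scores covered | Conclusion |
|---|---|---|
| [1] | Arbitrary | Not optimal at every budget |
| [1] | Symmetric, separating distinct types of points | An upper bound on $d(n,k)$ |
| [1] | Shapley | $d(n,k)=1$ for $n\ge4$ |
| [6] | Shapley and related semivalues | Cannot reliably compare two subsets |
| [8] | Shapley | Does not determine the best ranking |
| [9] | Symmetric or non-coordinated | Excess risk in a latent-mode model |
| **This paper** | **All continuous scores** | **All attainable domination numbers** |

*Table 1: Worst-case results for data valuation.*

**Limits of Data Valuation.** The negative results of [6, 7, 8] exploit the null space of a linear map, so they do not apply to nonlinear values. Chi et al. [10] compute the ranking with the best average utility by dynamic programming, and bound the loss of semivalues in terms of curvature. We instead optimize the worst-case guarantee over all scores.

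**Topological Methods.** The proof of Theorem 1 adapts the colored-cover argument of Lusternik–Schnirelmann theory. We follow Karasev's use of it for the topological central point theorem and for Lebesgue-type theorems [11, 12]. Theorem 4 uses the antipodal argument familiar from nonlinear widths [13]. Our contribution here is a family of utilities that turns these tools into a sharp trade-off between budgets, together with a ranking that attains it.

**Cutsets.** A cutset is a family of subsets of $[n]$ that meets every maximal chain. Haines and Shahriari [14] showed that a cutset can occupy a vanishing fraction of every level. Bajnok and Shahriari [15] characterized the possible level sizes by a canonical construction. Theorem 3 uses a construction of that kind, and we have not seen its $\Theta(1/n)$ rate stated before.

## 3 Formalism and Algorithmic Framework

The dataset is $[n]=\{1,\dots,n\}$ with $n\ge3$, and the budgets are $k\in[n-1]$. A *utility* is a function $U:2^{[n]}\to\mathbb R$ with $U(\emptyset)=0$, which we view as a vector. A *heuristic* maps $U$ to a size-$k$ set $S_k(U)$ for each budget.

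**Definition 1 (Domination number [1]).** The rank of $S$ is
$$\operatorname{rk}_U(S)=\#\{T:|T|=|S|,\ U(T)\le U(S)\}.$$
The domination number of a heuristic is $d(n,k)=\min_U\operatorname{rk}_U(S_k(U))$. A *profile* is a list of integers $d_1,\dots,d_{n-1}$ with $1\le d_k\le\binom nk$. A heuristic *guarantees* the profile if $d(n,k)\ge d_k$ for all $k$.

**Definition 2 (Linear heuristic [1]).** A linear heuristic computes scores $v(U)\in\mathbb R^n$, sorts them in decreasing order, and returns the first $k$ points. We require ties to be broken by a fixed rule that sees only the indices and the order of the scores. The heuristic is *continuous* if $v$ is continuous.

Here "linear" refers to the linear order on the points. The map $v$ may be nonlinear.

We now describe our continuous linear heuristic, **ParkRank**. Its parameters are nonnegative integers $m_1,\dots,m_{n-1}$ with sum $n-1$, and its goal is $d(n,k)\ge m_k+1$. It breaks ties in favor of the larger index.

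For a set of *cuts* $C\subseteq[n-1]$, write $\overline C=C\cup\{0,n\}$. Define the ranking $\pi_C$ by cutting the list $1,\dots,n$ after each position in $C$ and reversing every block. If $k\in C$, the size-$k$ prefix of $\pi_C$ is $[k]$. Otherwise it is
$$P(a,k,b)=[a]\cup\{b-k+a+1,\dots,b\},$$
where $a<k<b$ are consecutive elements of $\overline C$.

The *candidates* of size $k$ are $[k]$ and the sets $P(a,k,b)$ with $0\le a<k<b\le n$. They are distinct, because $P(a,k,b)$ has smallest missing element $a+1$ and largest element $b>k$. So there are $k(n-k)+1\ge n$ of them. ParkRank has two phases.

**Flagging Phase.** Evaluate all candidates. Let $\theta_k$ be the $(m_k+1)$-th smallest utility among those of size $k$, counted with multiplicity. For $\tau\ge0$, flag the family
$$F_\tau(U)=\{S\text{ a candidate}:U(S)<\theta_{|S|}-\tau\}.$$
Call a family of candidates *admissible* if it has at most $m_k$ sets of size $k$ for each $k$. Every $F_\tau(U)$ is admissible.

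**Cutting Phase.** For a nonnegative integer vector $r=(r_1,\dots,r_{n-1})$ with sum $|r|\le n-1$, define
$$V(r)=\Big\{j\in[n-1]:\ \sum_{i<l\le j}r_l<j-i\ \text{ for all }0\le i<j,\ \text{ and }\sum_{l>j}r_l<n-j\Big\}.$$
This is the set of vacant spots in a variant of the parking process of [16]. In it, $r_k$ cars arrive at spot $k$, drive right until they find a free spot, and turn back at the end of the street.

Given an admissible family $F$, start from $r^0=m$ and iterate
$$C_t=V(r^t),\qquad r^{t+1}_k=m_k-\#\{(a,b):a,b\in\overline{C_t},\ a<k<b,\ P(a,k,b)\in F\}.\tag{1}$$
Let $C(F)=\bigcup_tC_t$. Informally, a flagged prefix removes one car. The spot this frees is a new cut inside the offending block, so the prefix changes.

Finally, integrate over thresholds, as in the Lovász extension, to obtain the scores:
$$w_j(U)=\int_0^\infty\mathbf 1\big[j\in C(F_\tau(U))\big]\,d\tau,\qquad v_i(U)=\sum_{j=i}^{n-1}w_j(U).\tag{2}$$

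## 4 Worst-Case Analysis

All proofs are in the Appendix. Our hard instances take values in $[0,1]$, and each has a monotone submodular counterpart. Indeed, if $W$ takes values in $[0,1]$, then $U(S)=|S|(2n-|S|)+W(S)$ gives every set the same rank as $W$ does. Its marginal gains at a set of size $s$ lie in $[2n-2s-2,\,2n-2s]$, so it is monotone and submodular. Composing a heuristic with $W\mapsto U$ preserves continuity. Hence **all our upper bounds on ranks also hold over monotone submodular utilities**.

We begin with a class much larger than the continuous linear heuristics.

**Definition 3 (Summary heuristic).** A *$p$-summary heuristic* has the form $S_k(U)=\sigma_k(\phi(U))$, where $\phi$ is a continuous map into $\mathbb R^p$. The decoders $\sigma_k$ are arbitrary, and the selected sets need not be nested.

A continuous linear heuristic is an $(n-1)$-summary heuristic, with $\phi=(v_i-v_n)_{i<n}$.

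**Theorem 1.** *Every $p$-summary heuristic has the following properties.*

*(a) $\sum_{k=1}^{n-1}(d(n,k)-1)\le p$.*

*(b) There is a single utility with values in $[0,1]$ such that, at every budget $k$, the selected set has utility 0 while all but at most $p+1$ sets of size $k$ have utility 1.*

Part (a) is tight for every profile. Fix $d_k$ sets of each size $k$, report $d_k-1$ utility differences among them, and select the best. This also shows that $p+1$ is optimal in (b) whenever $p<\binom nk$ for some $k$. So no continuous compression improves on comparing a few fixed subsets.

That strategy is not a ranking. A ranking must select nested sets, and its decoder is fixed to be sorting. Our main result is that these restrictions cost nothing further.

**Theorem 2.** *A profile is guaranteed by some continuous linear heuristic if and only if*
$$\sum_{k=1}^{n-1}(d_k-1)\le n-1.$$
*When this holds, ParkRank guarantees the profile. Its scores are Lipschitz in $U$ and are computed in polynomial time from $O(n^3)$ utility evaluations.*

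In particular, the largest domination number of a continuous score at any one budget is exactly $n$. The largest value it can guarantee at all budgets together is exactly 2.

To see how much of this loss is due to continuity, we next allow arbitrary scores. A similar law holds, but the shared resource is now measured in quantiles. Let $\rho_n$ be the maximum of $\min_kd(n,k)/\binom nk$ over all linear heuristics.

**Theorem 3.** *(a) If $\sum_k(d_k-1)/\binom nk<1$, then some linear heuristic guarantees the profile.*

*(b) If a linear heuristic guarantees the profile, then for all $1\le k_1\le k_2\le n-1$,*
$$\sum_{k=k_1}^{k_2}\frac{d_k-1}{\binom nk}<1+\sum_{k=k_1}^{k_2-1}\frac1{\min\{k,\,n-1-k\}}.$$

*(c) We have $\rho_n\ge1/(n-1)$, and $\rho_n<5/n$ for all sufficiently large $n$.*

For example, take $n=100$ and $k=50$, where there are about $10^{29}$ subsets. Some ranking always matches or beats more than $10^{27}$ of them, while guaranteeing the same fraction at every other budget. No continuous score can guarantee more than 100.

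One might hope to escape Theorem 1 by breaking ties at random or adding noise to the scores. The last result shows that this gains almost nothing over random selection.

**Theorem 4.** *Fix $k$ and a continuous map $\phi$ into $\mathbb R^p$. Let $S$ be a random size-$k$ set whose distribution depends only on $\phi(U)$. Then some utility with values in $[0,1]$ has*
$$\mathbb E\operatorname{rk}_U(S)\le\tfrac12\Big(\tbinom nk+1\Big)+\tfrac p2.$$

A uniformly random set has expected rank at least $\frac12(\binom nk+1)$ for every utility. Theorem 4 is thus a counterpart, for all continuous values, of the "no better than random" theorem of [6].

## 5 Evaluation

We evaluate existing methods analytically, by checking the hypothesis of Theorem 1.

### 5.1 Data Values

The Shapley value, leave-one-out and all other semivalues are linear in $U$, hence continuous. The nucleolus is continuous by [17].

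The solution set of a linear program is Lipschitz in its right-hand side, in the Hausdorff metric [18]. Its minimum-norm point therefore varies continuously. This covers the least core as used in [1, 4], and the $\ell_\infty$ value of [8]. The $\ell_q$ values of [8] with $1<q<\infty$ are best approximations from a subspace in a strictly convex norm, so they are continuous too.

For each of these values, Theorem 1(b) gives a $[0,1]$-valued utility on which the area under the selection curve, $\sum_{k<n}U(S_k)$, is 0. On the same utility, a uniformly random ranking has expected area at least
$$\sum_{k=1}^{n-1}\Big(1-n\Big/\tbinom nk\Big)=n-3-O(1/n).$$
Dropping the linearity axiom therefore does not remove the worst-case failure that motivated [8].

### 5.2 Learned Utility Models

The DataSifter method of [1] fits a parametric model to utility samples and then optimizes the model. Suppose the model has $p$ parameters and the fit is continuous in the sampled utilities. This holds, for instance, for finitely many gradient steps on a smooth objective with a fixed seed. The method is then a $p$-summary heuristic, however the fitted model is optimized.

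By Theorem 1(a), optimality at every budget requires
$$p\ge\sum_{k=1}^{n-1}\Big(\tbinom nk-1\Big)=2^n-n-1.$$
For continuous fits, this quantifies the assumption of unlimited computation under which [1] calls the method optimal.

## 6 Limitations

**Ties.** The hard instance in Theorem 1 may contain ties, and this cannot be avoided in general. For one budget, multiply the indicator vector of the best set by its lead over the runner-up. This score is continuous, and it is optimal whenever the best set is unique.

The failure does extend to an open set once scores are computed inexactly. Near the instance of Theorem 1(b), any fixed positive error tolerance allows the same score vector to be returned, and its prefixes still have rank at most $n$.

ParkRank relies on its tie-breaking rule and does not satisfy the symmetry axiom. We have not determined the attainable profiles under adversarial tie-breaking.

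**Scope of the Guarantees.** The domination number is an ordinal, worst-case measure. Our results give no approximation ratio for submodular utilities, and we do not propose ParkRank as a practical selector. For a randomized summary, Theorem 1 applies to each fixed seed, and the hard instance may depend on the seed. Theorem 3 determines $\rho_n$ only up to a constant factor.

## 7 Conclusion

We characterized the domination numbers attainable by continuous data values: their excesses over 1 can be any nonnegative integers with sum at most $n-1$. Discontinuous rankings can instead guarantee a $\Theta(1/n)$ fraction of all subsets at every budget. A worst-case guarantee beyond the continuous limit must therefore come from discontinuity, from randomness used before the utility is compressed, from a larger summary, or from assumptions stronger than monotonicity and submodularity.

## References

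[1] T. Wang, Y. Zeng, M. Jin, R. Jia. A unified framework for task-driven data quality management. arXiv:2106.05484, 2021.

[2] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. ICML, 2019.

[3] R. Jia et al. Towards efficient data valuation based on the Shapley value. AISTATS, 2019.

[4] T. Yan, A. Procaccia. If you like Shapley then you'll love the core. AAAI, 2021.

[5] F. Glover, A. Punnen. The travelling salesman problem: New solvable cases and linkages with the development of approximation algorithms. J. Oper. Res. Soc., 1997.

[6] J. T. Wang, T. Yang, J. Zou, Y. Kwon, R. Jia. Rethinking Data Shapley for data selection tasks: Misleads and merits. ICML, 2024.

[7] B. Bilodeau, N. Jaques, P. W. Koh, B. Kim. Impossibility theorems for feature attribution. PNAS, 2024.

[8] W. Li, Z. Liu, Y. Yu, B. K. H. Low. Nonlinear axiomatic attribution for cooperative games. UAI, 2026. arXiv:2607.09869.

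[9] Y. Bai, W. Zhi. When does data value reduce to class balance? A coverage view of per-point data valuation. arXiv:2610.34801, 2026.

[10] H. Chi et al. Unifying and optimizing data values for selection via sequential decision-making. ICML, 2026. arXiv:2502.04554.

[11] R. Karasev. A topological central point theorem. Topology Appl., 2012.

[12] R. Karasev. Covering dimension using toric varieties. arXiv:1307.3437.

[13] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math., 1989.

[14] M. Haines, S. Shahriari. On the $f$-vectors of cutsets in the Boolean lattice. J. Combin. Theory Ser. A, 2001.

[15] B. Bajnok, S. Shahriari. On uniform $f$-vectors of cutsets in the truncated Boolean lattice. arXiv:1512.02973.

[16] A. Konheim, B. Weiss. An occupancy discipline and applications. SIAM J. Appl. Math., 1966.

[17] D. Schmeidler. The nucleolus of a characteristic function game. SIAM J. Appl. Math., 1969.

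[18] O. Mangasarian, T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM J. Control Optim., 1987.

[19] E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. Ergodic Theory Dynam. Systems, 1988.

## A Proof of Theorem 1

We use the Borsuk–Ulam theorem for products of spheres. Let $\mathbb S^m$ denote the unit sphere in $\mathbb R^{m+1}$.

**Fact (see [19]).** *Let $X=\prod_k\mathbb S^{m_k}$ be a finite product. Suppose each $f_k:X\to\mathbb R^{m_k}$ is continuous, odd in $x_k$, and even in every other $x_l$. Then the maps $f_k$ have a common zero.*

Indeed, these maps form a section of $\bigoplus_kL_k^{\oplus m_k}$ over $\prod_k\mathbb{RP}^{m_k}$, where $L_k$ is the tautological line bundle of the $k$-th factor. The top Stiefel–Whitney class of this bundle is $\prod_kw_1(L_k)^{m_k}\ne0$.

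We prove a statement that contains both parts of the theorem.

**Theorem 1 (Restated).** *Consider a $p$-summary heuristic. Let $K_0,\dots,K_p$ be nonempty sets of budgets, and let $m_k$ be the number of indices $j$ with $k\in K_j$. There are a $[0,1]$-valued utility $U$ and an index $j$ such that:*

1. *for every budget $k$, at most $m_k$ sets of size $k$ have utility below 1;*
2. *$U(S_k(U))=0$ for every $k\in K_j$.*

Part (b) is the case $K_0=\dots=K_p=[n-1]$. For part (a), suppose that $\sum_k(d(n,k)-1)\ge p+1$. Then we can choose the $K_j$ to be singletons with $m_k\le d(n,k)-1$ for all $k$. At the budget $k\in K_j$, the selected set has rank at most $m_k<d(n,k)$, a contradiction.

*Proof.* **The utilities.** Let $X=\prod_{k=1}^{n-1}\mathbb S^{m_k}$. To the sets $S$ of size $k$, assign vectors
$$a_S=(1,c_S,\dots,c_S^{m_k})\in\mathbb R^{m_k+1},$$
with distinct real numbers $c_S$. Any $m_k+1$ of these vectors are linearly independent, so no unit vector is orthogonal to all of them. By compactness, there is $\delta>0$ such that, for every $k$ and every $x_k\in\mathbb S^{m_k}$, at most $m_k$ sets of size $k$ satisfy $\langle a_S,x_k\rangle^2<\delta$.

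For $x\in X$, put $U_x(\emptyset)=0$, $U_x([n])=1$, and
$$U_x(S)=\min\{1,\ \langle a_S,x_{|S|}\rangle^2/\delta\}\qquad(0<|S|<n).$$
Every $U_x$ has property 1. The map $\psi(x)=\phi(U_x)$ is continuous and even in each $x_k$.

**An open cover.** For $y$ in the compact set $Y=\psi(X)$, define the compact set
$$Z_y=\{x\in X:\text{ there is }j\text{ with }\langle a_{\sigma_k(y)},x_k\rangle=0\text{ for all }k\in K_j\}.$$
If $x\in Z_{\psi(x)}$ for some $x$, then $U_x$ has property 2 and we are done. Suppose there is no such $x$. Then $y\notin\psi(Z_y)$ for every $y\in Y$, so the open sets $O_y=\mathbb R^p\setminus\psi(Z_y)$ cover $Y$. By the Lebesgue number lemma, there is $\varepsilon>0$ such that every set of diameter below $\varepsilon$ that meets $Y$ lies in some $O_y$.

**Coloring the cover.** Triangulate a cube containing $Y$ by simplices of diameter below $\varepsilon/2$, and take the barycentric subdivision. Color each vertex $z$ of the subdivision by the dimension, in $\{0,\dots,p\}$, of the face whose barycenter it is. Let $\lambda_z$ be the piecewise linear function equal to 1 at $z$ and 0 at the other vertices.

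At each point of the cube, some $\lambda_z$ is positive, and at most one of each color is positive. Keep only the vertices for which the support of $\lambda_z$ meets $Y$. For each of them, choose $y_z\in Y$ such that this support lies in $O_{y_z}$.

**A common zero.** For each pair $(j,k)$ with $k\in K_j$, let
$$f_{j,k}(x)=\sum_{z\text{ of color }j}\lambda_z(\psi(x))\,\langle a_{\sigma_k(y_z)},x_k\rangle.$$
This function is continuous, odd in $x_k$, and even in the other variables. For each $k$ there are exactly $m_k$ such functions. By the Fact, all of them vanish at some $x\in X$.

Choose $z$ with $\lambda_z(\psi(x))>0$, and let $j$ be its color. No other vertex contributes to $f_{j,k}(x)$. Hence $\langle a_{\sigma_k(y_z)},x_k\rangle=0$ for all $k\in K_j$, which means $x\in Z_{y_z}$. So $\psi(x)\notin O_{y_z}$. But $\psi(x)$ lies in the support of $\lambda_z$, which is contained in $O_{y_z}$. This is a contradiction. ∎

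## B Proof of Theorem 2

Necessity is Theorem 1(a) with $p=n-1$. For sufficiency, choose integers $m_k\ge d_k-1$ with sum $n-1$. We first establish the properties of the parking map.

**Lemma 1.** *Let $r$ be a nonnegative integer vector with $|r|\le n-1$.*

1. *If $0\le r'\le r$ coordinatewise, then $V(r')\supseteq V(r)$.*
2. *If $j\in V(r)$, then $r_j=0$.*
3. *We have $|V(r)|=n-1-|r|$. If $a<b$ are consecutive in $\overline{V(r)}$, then $\sum_{a<l<b}r_l=b-a-1$.*

*Proof.* Item 1 is immediate from the definition of $V$, and item 2 is its condition for $i=j-1$.

For item 3, put $r_n=0$ and $h_j=j-\sum_{l\le j}r_l$ for $0\le j\le n$. A position $j\in[n-1]$ lies in $V(r)$ exactly when $h_i<h_j<h_n$ for all $0\le i<j$. The walk $h$ starts at 0 and rises by at most 1 per step. It ends with $h_{n-1}=n-1-|r|$ and $h_n=n-|r|$. Thus $V(r)$ consists of the first times at which $h$ reaches $1,\dots,n-1-|r|$.

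It follows that consecutive elements $a<b$ of $\overline{V(r)}$ satisfy $h_b-h_a=1$. Since $r_b=0$, this is the claimed identity. ∎

**Lemma 2.** *Let $F\subseteq F'$ be admissible families. Then $C(F)\subseteq C(F')$, and no prefix of $\pi_{C(F)}$ belongs to $F$. Moreover, $C(\emptyset)=\emptyset$.*

*Proof.* Distinct triples $(a,k,b)$ give distinct sets, so admissibility ensures $0\le r^t\le m$ in (1). In particular $r^1\le r^0$. By Lemma 1(1) and induction, $r^t$ is nonincreasing and $C_t$ is nondecreasing. They stabilize at a vector $r$ and the set $C=C(F)=V(r)$.

The same induction shows that replacing $F$ by $F'$ can only decrease each $r^t$ and enlarge each $C_t$. Hence $C(F)\subseteq C(F')$. Also, $C(\emptyset)=V(m)$ is empty by Lemma 1(3).

It remains to check the size-$k$ prefix of $\pi_C$.

*Case 1: $k\in C$.* The prefix is $[k]$, and $r_k=0$ by Lemma 1(2). By (1), $F$ contains $m_k$ sets of the form $P(a,k,b)$. None of them equals $[k]$, so admissibility gives $[k]\notin F$.

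*Case 2: $k\notin C$.* The prefix is $P(a,k,b)$, where $a<k<b$ are consecutive in $\overline C$. Suppose that it belongs to $F$, and let $t$ be the first index with $a,b\in\overline{C_t}$. Since $C_t\subseteq C_{t+1}\subseteq C$, the elements $a,b$ are consecutive in both $\overline{C_t}$ and $\overline{C_{t+1}}$. Lemma 1(3) gives
$$\sum_{a<l<b}r^t_l=b-a-1=\sum_{a<l<b}r^{t+1}_l.\tag{3}$$
However, the pair $(a,b)$ is counted in the definition of $r^{t+1}_k$ and not in that of $r^t_k$. Every pair counted earlier is still counted. So $r^{t+1}_k<r^t_k$, which together with $r^{t+1}\le r^t$ contradicts (3). ∎

*Proof of Theorem 2.* **Guarantee.** The family $F_\tau(U)$ shrinks as $\tau$ grows. It equals $F_0(U)$ for small $\tau$ and is empty for large $\tau$. By Lemma 2, the integrals in (2) are finite, and $w_j(U)>0$ exactly when $j\in C(F_0(U))$.

Since $v_j-v_{j+1}=w_j$, the scores are constant within the blocks of $C(F_0(U))$ and decrease strictly across its cuts. Ties favor larger indices, so the resulting ranking is $\pi_{C(F_0(U))}$. By Lemma 2, its size-$k$ prefix is a candidate outside $F_0(U)$. That prefix has utility at least $\theta_k$, and hence rank at least $m_k+1\ge d_k$.

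**Continuity.** Suppose $\|U-U'\|_\infty\le\eta$. Each order statistic $\theta_k$ changes by at most $\eta$, so $F_{\tau+2\eta}(U)\subseteq F_\tau(U')$ for all $\tau\ge0$. Monotonicity of $C(\cdot)$ gives $w_j(U)\le w_j(U')+2\eta$. Exchanging $U$ and $U'$ and summing over $j$, we obtain
$$\|v(U)-v(U')\|_\infty\le2(n-1)\eta.$$

**Cost.** There are $\sum_k(k(n-k)+1)=O(n^3)$ candidates. Since $|F_0(U)|\le n-1$, the family $F_\tau(U)$ takes at most $n$ values, so each integral in (2) is a sum of at most $n$ terms. Each run of (1) stabilizes within $n$ rounds, because $|r^t|$ decreases until it does. ∎

## C Proof of Theorem 3

Write $m_k=d_k-1$.

*Proof of (a).* For any $U$, at most $m_k$ sets of size $k$ have rank below $d_k$. Indeed, all such sets are counted in the rank of the best one among them.

The size-$k$ prefix of a uniformly random ranking is a uniformly random size-$k$ set. By a union bound, some ranking has prefix rank at least $d_k$ at every budget. Assign distinct scores that produce this ranking. ∎

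For (b), order all subsets by $x(S)=\sum_{i\in S}2^{-i}$. Let $G_k(\theta)$ be the fraction of size-$k$ sets with $x(S)\le\theta$.

**Lemma 3.** *For $1\le k\le n-2$ and every real $\theta$,*
$$G_k(\theta)-G_{k+1}(\theta)\le\frac1{\min\{k,\,n-1-k\}}.$$

*Proof.* The case $\theta<0$ is trivial. Otherwise, let $T\subseteq[n]$ maximize $x(T)$ subject to $x(T)\le\theta$.

Choose uniformly a pair $(S,S')$ with $|S|=k$ and $S'=S\cup\{i\}$ for some $i\notin S$. There are $\binom nk(n-k)=\binom n{k+1}(k+1)$ such pairs. Call a pair *crossing* if $x(S)\le\theta<x(S')$. The probability of crossing is $\Delta=G_k(\theta)-G_{k+1}(\theta)$.

Sets with a given intersection with $[i-1]$ form an interval in our order. For a crossing pair, $x(S)\le x(T)<x(S')$, so $T$ agrees with $S$ and $S'$ on $[i-1]$. There are two possibilities.

- If $i\in T$, then $i=\min(S\triangle T)$, so $S$ determines the pair.
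- If $i\notin T$, then $i=\min(S'\triangle T)$, so $S'$ determines the pair.

Counting the two kinds of crossing pairs gives
$$\Delta\le\frac{G_k(\theta)}{n-k}+\frac{1-G_{k+1}(\theta)}{k+1}\le\frac{1+\Delta}{\min\{k+1,\,n-k\}}.$$
Rearranging proves the lemma. ∎

*Proof of (b).* Set $\beta_{k_1-1}=-1$. For $k=k_1,\dots,k_2$ in turn, consider the size-$k$ sets with $x(S)>\beta_{k-1}$. Let $B_k$ consist of the $m_k$ lowest of them, or all of them if there are fewer. Let $\beta_k$ be the largest value of $x$ on $B_k$, with $\beta_k=\beta_{k-1}$ if $B_k$ is empty. Then
$$B_k=\{S:|S|=k,\ \beta_{k-1}<x(S)\le\beta_k\}.$$

Let $U$ be 0 on the empty set and on every $B_k$, and 1 elsewhere. A member of $B_k$ has rank $|B_k|<d_k$, so the selected sets satisfy $S_k\notin B_k$. These sets are nested, so $x(S_k)$ increases with $k$. Induction now gives $x(S_k)>\beta_k$ for $k_1\le k\le k_2$.

In particular $G_{k_2}(\beta_{k_2})<1$. Also $|B_k|=m_k$, since $S_k$ was available and was not taken. Therefore
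$$\sum_{k=k_1}^{k_2}\frac{m_k}{\binom nk}=\sum_{k=k_1}^{k_2}\big(G_k(\beta_k)-G_k(\beta_{k-1})\big)=G_{k_2}(\beta_{k_2})+\sum_{k=k_1}^{k_2-1}\big(G_k(\beta_k)-G_{k+1}(\beta_k)\big).$$
Lemma 3 completes the proof. ∎

*Proof of (c).* The profile $d_k=\lceil\binom nk/(n-1)\rceil$ satisfies the condition in (a), so $\rho_n\ge1/(n-1)$.

Conversely, suppose a linear heuristic guarantees $d_k\ge\frac5n\binom nk$ for all $k$. Apply (b) with $k_1=\lceil n/4\rceil$ and $k_2=n-k_1$. The left side is at least $5/2-o(1)$. The right side is $1+2\ln2+o(1)$, and $1+2\ln2<2.39$. This is impossible for large $n$. ∎

## D Proof of Theorem 4

*Proof.* Assign distinct numbers $c_S\in[0,1]$ to the size-$k$ sets. For $x\in\mathbb S^p$, define
$$U_x(S)=\frac12+\frac1{2(p+1)}\sum_{i=1}^{p+1}x_i\,c_S^{\,i}\qquad(|S|=k),$$
and let $U_x$ be 0 on all other sets. These utilities take values in $[0,1]$.

By the Borsuk–Ulam theorem, some $x$ satisfies $\phi(U_x)=\phi(U_{-x})$. The selected set then has the same distribution under both utilities.

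The utilities $U_x$ and $U_{-x}$ order the size-$k$ sets in opposite ways. A nonconstant polynomial of degree at most $p+1$ takes each value at most $p+1$ times, so at most $p+1$ of these sets share a utility. Hence every size-$k$ set $S$ satisfies
$$\operatorname{rk}_{U_x}(S)+\operatorname{rk}_{U_{-x}}(S)\le\binom nk+p+1.$$
Taking expectations, one of the two utilities meets the claimed bound. ∎
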